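# A Short Lyapunov Proof of the Stability Criterion for the Angle Map in Planar Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the criterion of Rajan and Tallapragada for the stability and asymptotic stability of an isolated fixed point of a continuous *angle map*. This map governs the inter-event times of a planar linear system under a scale-invariant event-triggering rule. We show that the squared change of angle between two events is a Lyapunov function: its increment is a product of two factors, one for each hypothesis of the criterion. A variant removes the monotonicity hypothesis and gives a region of convergence.

The criterion also has an instability clause, which we prove in the sense used in the original proof, as a sign condition. Read instead as a failure of monotonicity, the clause is false in general, and we prove it for analytic rules with bounded inter-event times. Finally, we give a counterexample to the accompanying non-convergence theorem, and prove that theorem for a continuous angle map and a nowhere vanishing triggering matrix.

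## 1. Introduction

An event-triggered controller decides from the state when to sample next, so its long-run sampling pattern is not known in advance. For a planar linear plant and a scale-invariant rule, the waiting time depends only on the direction of the last sampled state. The directions at successive events form an orbit of a circle map, whose stable fixed points describe steady sampling patterns. This map need not be differentiable, so one wants a stability test that uses only continuity. Rajan and Tallapragada [1, Theorem 15] give such a test. In this paper, we derive it from one algebraic identity and one use of the intermediate value theorem.

### 1.1. Literature review

Reference [2] describes the inter-event times of planar systems for small relative thresholds. Reference [3] studies general scale-invariant rules through the angle map, and [1] adds the stability analysis of its fixed points. The proof in [1] first transfers a hypothesis on the second iterate from one side of the fixed point to the other. It then splits each orbit into two subsequences, shows by induction that they are monotone, and examines their possible limits. Stability is handled by a further construction of invariant intervals.

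The asymptotic stability statement also belongs to the classical theory of interval maps. Coppel [4] proves that all orbits of a continuous self-map of a compact interval converge if there is no orbit of least period two. His argument also uses monotone subsequences, as does its recent quantitative version [5]. Sedaghat [6, Section 2.1] characterizes asymptotic stability on the line in terms of the second iterate. Another familiar route builds an invariant interval, intersects its forward images, and excludes a nondegenerate limit interval. These convergence arguments rely on the absence of period-two orbits, which the non-strict case of the criterion permits.

Several of our ingredients are known. Lemma 2 below is the intermediate value step of [1, Lemma 14, Claim (a)], and a similar step occurs in [7, Lemma 2]. Taking the squared velocity as a Lyapunov function is Krasovskii's idea [8]. Lyapunov functions for scalar population maps appear in [9]. The function in Proposition 5 comes from the standard device of replacing a map by its monotone envelope.

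### 1.2. Contributions

Our main contribution is the observation that the two hypotheses of the criterion fix the signs of the two factors in identity (3) below. We have not seen this identity used for this purpose. It reduces stability and asymptotic stability together to a sign check on a single step. No monotone subsequences, induction along orbits or analysis of limit intervals is needed.

The remaining results are supplements, and the main proof does not use them. We recover the region of convergence in [1, Lemma 14], settle both readings of the instability clause, and correct [1, Theorem 12].

### 1.3. Organization

Section 2 describes the setting and the statement to be proved. Section 3.1 contains the whole of the main proof, and Sections 3.2 and 3.3 extend it. Section 4 returns to the inter-event times. Section 5 gives two counterexamples, and Section 6 concludes.

### 1.4. Notation

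We write $x_\theta := [\cos\theta\ \ \sin\theta]^T$, and $\arg(x)$ for the polar angle of $x\neq0$. The $k$-th iterate of a map $\phi$ is $\phi^k$. Alternatives in parentheses, such as $\ge(>)$, are to be read together and form the *strict case* of a statement.

## 2. Problem Setup

In this section, we recall the model of [1] and state our objective.

### 2.1. System Dynamics

The plant and the sampled feedback are

$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}),\tag{1}$$

with $x\in\mathbb R^2$ and $A+BK$ Hurwitz. Between events, $x(t_k+\tau)=G(\tau)x(t_k)$, where

$$G(\tau):=e^{A\tau}+\int_0^\tau e^{As}\,ds\,BK .$$

### 2.2. Triggering Rules

A symmetric matrix function $M(\tau)$ defines the rule $t_{k+1}-t_k=\tau_s(\theta_k)$, where $\theta_k:=\arg(x(t_k))$ and

$$\tau_s(\theta):=\min\{\tau>0: f_s(\theta,\tau):=x_\theta^TM(\tau)x_\theta=0\}.\tag{2}$$

The angles obey $\theta_{k+1}=\phi(\theta_k)$ for the *angle map*

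$$\phi(\theta):=\arg\big(G(\tau_s(\theta))x_\theta\big).$$

As in [1], we take $\tau_s$ and $\phi$ to be well defined. The following assumption from [1] is used only where it is named.

**(A1)** $M$ is real analytic, and it is negative definite on $(0,\tau_m)$ for some $\tau_m>0$.

### 2.3. Objective

Suppose $\phi$ is continuous and has a fixed point. We rotate the coordinates so that the fixed point is $0$. We also replace $\phi$ by its continuous lift $\mathbb R\to\mathbb R$ with $\phi(0)=0$. Neither change affects local properties. Let

$$g(\theta):=\phi(\theta)-\theta,$$

and consider three conditions.

- **(C0)** $\theta g(\theta)<0$ for all $\theta\ne0$ near $0$.
- **(C1)** $g$ is non-increasing (strictly decreasing) in a neighborhood of $0$.
- **(C2)** $\phi^2(\theta)\ge(>)\ \theta$ for all $\theta<0$ near $0$.

Our objective is [1, Theorem 15], which says that an isolated fixed point satisfying (C1) and (C2) is stable (asymptotically stable). That theorem also asserts instability when there is no neighborhood in which $g$ "decreases". The proof in [1] uses this hypothesis as the failure of (C0), and so does Theorem 3 below. The other reading, the failure of (C1), is treated in Proposition 6 and in Case 1 of Section 5.

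## 3. Stability of the fixed points of the angle map

Throughout this section, $\phi$ is continuous and $\phi(0)=0$.

### 3.1. The squared step as a Lyapunov function

We begin with Lyapunov's direct method. Its textbook proof is included for completeness.

**Lemma 1.** *(Lyapunov's direct method).* Let $V:\mathbb R\to\mathbb R$ be continuous with $V(0)=0$. If $V(\theta)>0$ and $V(\phi(\theta))\le(<)\ V(\theta)$ for all $\theta\neq0$ near $0$, then $0$ is stable (asymptotically stable). Moreover, an orbit converges to $0$ if it stays in a compact set at whose nonzero points $V(\phi(\theta))<V(\theta)$.

*Proof.* Given a small $\epsilon>0$, choose $\delta\in(0,\epsilon)$ with $|\phi|\le\epsilon$ on $[-\delta,\delta]$. Let $m>0$ be the minimum of $V$ on $\delta\le|\theta|\le\epsilon$. Then $\phi$ maps the neighborhood $\{|\theta|<\delta: V(\theta)<m\}$ into itself, which proves stability.

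Along an orbit as in the last claim, $V$ is monotone and bounded, so it converges. Each accumulation point $a$ therefore satisfies $V(\phi(a))=V(a)$, and so $a=0$. Together with stability, this also gives the strict case. ∎

The next lemma lets us use (C2) on both sides of the fixed point.

**Lemma 2.** *(Two points cannot overshoot each other).* Let $a<0<b$, and let $\phi^2(u)\ge u$ on $[a,0)$. If $\phi(a)\ge b$ and $\phi(b)\le a$, then $\phi(a)=b$ and $\phi(b)=a$. In particular, the two inequalities cannot both hold if $\phi^2(a)>a$.

*Proof.* Since $\phi(0)<b\le\phi(a)$, some $u\in[a,0)$ has $\phi(u)=b$. Then $a\le u\le\phi^2(u)=\phi(b)\le a$, so $u=a=\phi(b)$. ∎

We can now prove the main result.

**Theorem 3.** *(Stability criterion of [1, Theorem 15]).* Consider system (1) under rule (2). Let the angle map be continuous, and let $0$ be an isolated fixed point.

- (a) If (C1) and (C2) hold, then $0$ is stable (asymptotically stable).
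- (b) If (C0) fails, then $0$ is unstable.

*Proof.* Choose $r>0$ so that $g$ has no zero in $[-r,r]$ other than $0$.

(a) Shrink $r$ so that (C1) and (C2) hold on $[-r,r]$. There, $g$ is positive to the left of $0$ and negative to the right. We apply Lemma 1 to $V:=g^2$.

Let $\theta\ne0$ be so small that $\theta$ and $y:=\phi(\theta)$ lie in $[-r,r]$. Since $g(y)+g(\theta)=\phi^2(\theta)-\theta$,

$$V(\phi(\theta))-V(\theta)=\big[\phi^2(\theta)-\theta\big]\,\big[g(y)-g(\theta)\big].\tag{3}$$

If $\theta<0$, the first factor is $\ge(>)\ 0$ by (C2). The second is $\le(<)\ 0$ by (C1), because $y>\theta$.

If $\theta>0$, the second factor is $\ge(>)\ 0$ by (C1), because $y<\theta$. The first is $\le(<)\ 0$. For $y\ge0$ this follows from $\phi(y)\le y<\theta$, and for $y<0$ it is Lemma 2 with $(a,b)=(y,\theta)$.

In both cases the product (3) is $\le(<)\ 0$, as required.

(b) The sign of $g$ is constant on each of $[-r,0)$ and $(0,r]$. As (C0) fails, we may assume by symmetry that $g>0$ on $(0,r]$. An orbit that starts in $(0,r]$ and never exceeds $r$ would increase to a fixed point in $(0,r]$. There is none, so every orbit starting in $(0,r]$ leaves $[-r,r]$. ∎

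**Remark 4.** *(The step shrinks even when the distance grows).* The scalar map equal to $-2\theta$ for $\theta\le0$ and to $-\theta/3$ for $\theta\ge0$ satisfies (C1) and (C2) strictly. The distance to the fixed point doubles at every other iteration. The step length $|g|$, however, is multiplied alternately by $8/9$ and $3/4$. •

### 3.2. Region of convergence without monotonicity

If $g$ has the right sign but is not monotone, we measure the step to the farthest image of the segment between $0$ and $\theta$. The result contains [1, Lemma 14]. It also shows that (C0) can replace (C1) in Theorem 3(a).

**Proposition 5.** *(Stability under a sign condition).* Let $\mathcal I$ be a compact interval with $0$ in its interior. Suppose that $\theta g(\theta)\le(<)\ 0$ on $\mathcal I\setminus\{0\}$, and that $\phi^2(\theta)\ge(>)\ \theta$ for all negative $\theta\in\mathcal I$. Then $0$ is stable (asymptotically stable). In the strict case, if $\phi(\mathcal I)\subseteq\mathcal I$, then every orbit in $\mathcal I$ converges to $0$.

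*Proof.* The function

$$W(\theta):=\max_{0\le t\le1}|\phi(t\theta)-\theta|$$

is continuous, with $W(0)=0$ and $W(\theta)\ge|\theta|$. By Lemma 1, it suffices to show that $W(y)\le(<)\ W(\theta)$ whenever $\theta\neq0$ and $y:=\phi(\theta)$ lie in $\mathcal I$.

Let $\theta<0$ and $J:=[\theta,\theta+W(\theta)]$. For $z\in[\theta,0]$ we have $\theta\le z\le\phi(z)\le\theta+W(\theta)$, so $\phi(z)\in J$. In particular, $y\in J$. Now let $s$ lie between $0$ and $y$.

- If $s\le0$, then $s\in[\theta,0]$, so $\phi(s)\in J$.
- If $s>0$, then $\phi(s)\le s\le y$, while Lemma 2 with $(a,b)=(\theta,s)$ gives $\phi(s)\ge\theta$. So again $\phi(s)\in J$.

In the strict case, the same inequalities show that neither $y$ nor $\phi(s)$ equals the endpoint $\theta$. Hence $|\phi(s)-y|\le(<)\ W(\theta)$. Choosing $s$ to attain the maximum gives $W(y)\le(<)\ W(\theta)$.

We used only the sign condition and the conclusion of Lemma 2 for pairs in $\mathcal I$. Both are preserved by reflection about $0$, so the case $\theta>0$ follows. ∎

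### 3.3. Instability for analytic triggering rules

A failure of (C1) does not imply instability in general, as Case 1 of Section 5 shows. It does so under (A1) and boundedness of $\tau_s$. This is the setting of [1, Remark 13], which the original proof invokes at this point.

We use the Newton–Puiseux theorem [10] in the following form. Let $F$ be real analytic near $\{0\}\times[\alpha,\beta]$, with $F(0,\alpha)F(0,\beta)\ne0$. Then there are an integer $p\ge1$ and finitely many functions $h_i$, real analytic near $0$, such that for small $s>0$ the zeros of $F(s^p,\cdot)$ in $[\alpha,\beta]$ are exactly the numbers $h_i(s)$.

**Proposition 6.** *(Failure of monotonicity implies instability for analytic rules).* In the setting of Theorem 3, suppose that (A1) holds and $\tau_s$ is bounded. Then (C0) implies the strict form of (C1). Hence $0$ is unstable if (C1) fails.

*Proof.* By (A1), we can choose $\alpha\in(0,\tau_m)$ and $\beta>\sup\tau_s$ at which $f_s(0,\cdot)$ does not vanish. Taking $F=f_s$ gives $\tau_s(s^p)=\min_i h_i(s)$. Each difference $h_i-h_j$ vanishes identically or has constant sign for small $s>0$. So the minimum is a single analytic function $h$ for such $s$.

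The vector $G(h(s))x_{s^p}$ is analytic in $s$ and nonzero for small $s>0$. It therefore equals $s^nw(s)$ for an analytic $w$ with $w(0)\neq0$. For a suitable branch of $\arg$ and small $s\ge0$,

$$g(s^p)=\arg(w(s))-s^p .$$

The right side is analytic at $0$. By (C0), it vanishes at $0$ and is negative for small $s>0$, so it strictly decreases on some interval $[0,\epsilon]$. Thus $g$ strictly decreases just to the right of $0$. The same argument with $\theta=-s^p$ handles the left side. The last claim follows from Theorem 3(b). ∎

## 4. Evolution of the inter-event time

In this section, we pass from the angles to the inter-event times.

**Remark 7.** *(Convergence of the inter-event times).* In the strict case of Theorem 3(a) or Proposition 5, suppose that $\tau_s$ is continuous at $0$. Then $t_{k+1}-t_k=\tau_s(\theta_k)\to\tau_s(0)$ for all initial angles near $0$. •

In the other direction, [1, Theorem 12] assumes (A1), that $\tau_s$ is not constant, and that $\phi$ has no point of period one or two modulo $\pi$. It concludes that the inter-event times never converge. Case 2 of Section 5 shows that these hypotheses are not enough. The counting argument of [1] works under two further hypotheses, if it is applied to the accumulation points of the orbit.

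**Proposition 8.** *(Non-convergence of the inter-event times).* Suppose that (A1) holds, $\phi$ is continuous, and $M(\tau)\ne0$ for all $\tau>0$. If $\phi^2(\theta)-\theta\notin\pi\mathbb Z$ for all $\theta$, then the inter-event times do not converge to a constant for any nonzero initial state.

*Proof.* Suppose that $\tau_s(\theta_k)\to c$. Then $c\ge\tau_m>0$. Since $\tau_s$ has period $\pi$, the map $\phi$ acts on $\mathbb R/\pi\mathbb Z$. Let $\Omega$ be the set of accumulation points of $\{\theta_k\}$ there. It is nonempty, and $\phi(\Omega)\subseteq\Omega$ by continuity.

Passing to the limit in $f_s(\theta_k,\tau_s(\theta_k))=0$ gives $x_\theta^TM(c)x_\theta=0$ on $\Omega$. A nonzero quadratic form on $\mathbb R^2$ vanishes on at most two lines, so $\Omega$ has at most two points. Then $\phi^2$ fixes one of them, a contradiction. ∎

## 5. Examples

In this section, we show that Propositions 6 and 8 fail if their added hypotheses are simply omitted. In both cases $A=0$ and $B=I$, so $G(\tau)=I+\tau K$.

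**Case 1:** *An asymptotically stable fixed point at which (C1) fails.* Let $K=\operatorname{diag}(-1,-2)$, and choose points $\tau_n\in(1/4,1/3)$ increasing to $1/3$. Let $h$ be smooth and strictly decreasing, with

$$h(1/4)=1,\qquad h(1/3)=0,\qquad h'(\tau_n)=0\ \text{ for all } n.$$

To obtain $h$, integrate a smooth non-positive function with zero set $\{\tau_n\}\cup\{1/3\}$ and normalize.

Let $M(\tau)=\operatorname{diag}(0,1)-h(\tau)I$. Then $\tau_s(\theta)=h^{-1}(\sin^2\theta)\in[1/4,1/3]$, so $\tau_s$ and $\phi$ are continuous. For $|\theta|<\pi/2$,

$$\phi(\theta)=\arctan\big(\rho(\tau_s(\theta))\tan\theta\big),\qquad \rho(\tau):=\frac{1-2\tau}{1-\tau}.$$

Since $\rho(\tau_s(\theta))\in[1/2,2/3]$, the fixed point $0$ is isolated and asymptotically stable.

Parametrize $(0,\pi/2)$ by the strictly decreasing function $\theta(\tau):=\arcsin\sqrt{h(\tau)}$, for $\tau\in(1/4,1/3)$. As $\theta'(\tau_n)=0$ and $\rho'<0$, at $\tau=\tau_n$ we have

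$$\frac{d}{d\tau}\,g(\theta(\tau))=\frac{\rho'\tan\theta}{1+\rho^2\tan^2\theta}<0 .$$

Lowering $\tau$ slightly from $\tau_n$ therefore increases both $\theta$ and $g$. Since $\theta(\tau_n)\to0$, condition (C1) fails.

**Case 2:** *Constant inter-event times without a point of period one or two.* Let $R$ be the rotation by $\pi/3$, and let

$$K=\tfrac12R-I,\qquad M(\tau)=(1-\tau)\operatorname{diag}\big(\tau-\tfrac74,\ \tau-\tfrac34\big).$$

Then $K$ is Hurwitz, and (A1) holds with $\tau_m=3/4$. The function

$$\tau_s(\theta)=\min\{1,\ \tfrac74-\sin^2\theta\}$$

is continuous and not constant.

For $\tau\in(0,1]$, the matrix $G(\tau)=(1-\tau)I+\frac\tau2R$ is a positive multiple of a rotation by an angle in $(0,\pi/3]$. So $\phi$ and $\phi^2$ advance every angle by an amount in $(0,2\pi/3]$, and the hypotheses of [1, Theorem 12] hold.

However, $G(1)=R/2$, and $\tau_s=1$ at every multiple of $\pi/3$. The orbit of $\theta_0=0$ is thus $\theta_k=k\pi/3$, and all its inter-event times equal $1$. The only hypothesis of Proposition 8 that fails is $M(1)\ne0$.

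## 6. Conclusion

We proved the stability criterion of Rajan and Tallapragada by showing that its hypotheses make the squared step of the angle map a Lyapunov function. The proof uses only continuity of the map and isolation of the fixed point, and it treats the strict and non-strict cases together. The instability clause holds as a sign condition. As a monotonicity condition, it fails in general but holds for analytic rules with bounded inter-event times.
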